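# THE PRICE OF AN UNKNOWN COCOERCIVITY CONSTANT FOR PREDETERMINED THREE-OPERATOR SPLITTING IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inclusion $0\in(L+M+N)x$ in Hilbert spaces, where $L$ is maximal monotone, $M$ is $\eta$-strongly monotone and Lipschitz, and $N$ is $\frac1\beta$-cocoercive. We consider splitting methods whose coefficients are fixed in advance, without knowledge of $\beta$. Let $v>0$, with $v(r)/\sqrt r$ nondecreasing and $v(r)/r$ nonincreasing, and put $V(n)=\int_1^n\sqrt{v(r)}\,r^{-3/2}dr$. We prove that such a method can converge on every problem, with relative error always $O(e^{v(\beta)})$, if and only if $V(\infty)=\infty$. In that case, for every $\theta<1$, an explicit method has relative error $O\big(\exp(v(\beta)-\frac{4\theta}{\pi^2}\eta V(n)^2)\big)$ after $n$ evaluations of $N$, and no predetermined method has this bound with $\theta>1$. The implied constants may depend on the constants of $M$, but not on $\beta$ or $n$. For $v(r)=r$ the rate is faster than every power of $n$, whereas forward-reflected-backward splitting with nonincreasing step-sizes and the same overshoot converges at best polynomially.

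*2020 Mathematics Subject Classification:* 47H05, 47J25, 65K15, 30C80.

*Keywords:* monotone inclusion, cocoercive operator, diminishing step-size, overshoot, lower bound.

## 1. Introduction

We begin by fixing terminology. Let $H$ be a real Hilbert space. A map $A:H\to H$ is *$\eta$-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$. It is *$\frac1\beta$-cocoercive* if
$$\langle Ax-Ay,x-y\rangle\ge\tfrac1\beta\|Ax-Ay\|^2\qquad\text{for all }x,y,$$
in which case it is $\beta$-Lipschitz. A maximal monotone operator $L$ has nonexpansive resolvents $J_{\lambda L}=(\mathrm{Id}+\lambda L)^{-1}$ for $\lambda>0$.

Throughout, a *problem* is an inclusion
$$0\in(L+M+N)x,\tag{1.1}$$
where $L$ is maximal monotone, $M$ is $\eta$-strongly monotone and $\gamma$-Lipschitz with $0<\eta\le\gamma$, and $N$ is $\frac1\beta$-cocoercive with $\beta\ge1$. It has a unique solution $x^*$.

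The three-operator methods of Davis and Yin [5] and of Malitsky and Tam [10] require a step-size that is small in terms of the constants of the operators. Hieu, Vy and Quy [7] removed this requirement for (1.1) with the iteration
$$x_{n+1}=J_{\lambda_nL}\big(x_n-\lambda_nMx_n-\lambda_{n-1}(Mx_n-Mx_{n-1})-\lambda_nNx_n\big),\tag{1.2}$$
where $\lambda_n\to0$ and $\sum\lambda_n=\infty$. Adamu, Uzun Ozsahin, Ibrahim and Sunthrayuth [1] extended it to 2-uniformly convex, uniformly smooth Banach spaces. By a theorem of Borchard and Wachsmuth [4, Theorem 2.6], the assumptions on $M$ force such a space to be isomorphic to a Hilbert space, so we work in Hilbert spaces.

**Remark 1.1.** Until its steps become small, iteration (1.2) may move away from the solution. In Test 1 of [1, Table 1] the error rises from 2.36 to 8.81 before it falls. For gradient methods with polynomially decaying steps, transients exponential in a power of the unknown constant appear in the bounds of Bach and Moulines [3]. Yang, Li, Fatkhullin and He [13] showed that they really occur for the schedule $c/\sqrt n$. These results concern particular schedules. The lower bounds of Arjevani and Shamir [2] cover general methods with predetermined coefficients, but treat the smoothness constant as known.

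**Question A.** Among all methods with predetermined coefficients, how slowly can the overshoot grow with the unknown constant $\beta$? How fast can a method with a given overshoot converge? Is a diminishing step-size the best way to cope with an unknown $\beta$?

We answer these questions for overshoot bounds $e^{v(\beta)}$, where $v(r)/\sqrt r$ is nondecreasing and $v(r)/r$ is nonincreasing. Such a bound is compatible with convergence exactly when
$$\int_1^\infty\frac{\sqrt{v(r)}}{r^{3/2}}\,dr=\infty .\tag{1.3}$$
We also find the best rate that can multiply $e^{v(\beta)}$ in an error estimate, including the constant $4/\pi^2$ in its exponent. The lower bound uses only affine maps of the plane. The matching algorithm works for all nonlinear problems (1.1).

The answer to the last question is negative. With nonincreasing steps, (1.2) needs the stronger condition $\int_1^\infty v(r)r^{-2}dr=\infty$. For instance, overshoot $\exp(O(\beta/\log^2\beta))$ is attainable, but not by (1.2) with such steps.

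Several ingredients are borrowed. After the substitution $r=1/t$, condition (1.3) is Nikol'skii's condition for the cyclicity of a singular inner function in weighted spaces [12]; see also [6] and the division theorem of Matsaev and Mogul'skii [11]. Lemma 2.5 is a Phragmén–Lindelöf estimate of that kind, with the degree of the polynomial and the sharp constant taken into account. The reduction of lower bounds to polynomials is classical and is used in [2]. Our stability proof uses the circle criterion with exponential weights [14], applied to optimization in [9]. The stored value $Na$ in Algorithm 3.1 resembles the snapshot of [8]. To our knowledge, the algorithm and the role of (1.3) in operator splitting are new.

## 2. Preliminaries

**Definition 2.1.** A *weight* is a function $v:[1,\infty)\to(0,\infty)$ such that $v(r)/\sqrt r$ is nondecreasing and $v(r)/r$ is nonincreasing. We write
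$$V(R)=\int_1^R\frac{\sqrt{v(r)}}{r^{3/2}}\,dr,\qquad \psi(t)=\sqrt{\frac{t}{v^{-1}(t)}}\quad(t\ge v(1)).$$

A weight is strictly increasing and locally Lipschitz, and $v(1)\sqrt r\le v(r)\le v(1)r$. The function $\psi$ is nonincreasing, $\sqrt t\,\psi(t)$ is nondecreasing, and $\psi(v(\beta))^2=v(\beta)/\beta$.

**Definition 2.2.** A *predetermined method* is a list of instructions that forms a sequence of vectors from a starting point $x_0$. Each new vector is a real linear combination of earlier ones, or the image of an earlier one under $M$, $N$ or some $J_{\lambda L}$. The instructions and their scalars do not depend on the problem. For each $n\ge1$, one vector formed with at most $n$ evaluations of $N$ is designated $x_n$.

The method is *$v$-stable* if for all $\eta,\gamma$ there is $C$ such that
$$\sup_n\|x_n-x^*\|\le Ce^{v(\beta)}\|x_0-x^*\|$$
for every $\beta\ge1$, every problem with constants $\eta,\gamma,\beta$, and every $x_0$.

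No limit is placed on memory, or on the number of evaluations of $M$ and of the resolvents. Iteration (1.2) with $x_1=x_0$ is a predetermined method.

**Lemma 2.3.** *Let $v$ be a weight and $n\ge\max\{1,v(1)\}$. Then $V(v^{-1}(n))$ and $\int_{v(1)}^n\psi(t)\,dt/t$ both differ from $V(n)$ by at most a constant depending only on $v$.*

*Proof.* Put $R=v^{-1}(n)$ and $\tau(r)=v(r)/r$. If $R\le n$, then $n/R=\tau(R)\le v(1)$, so $V(n)-V(R)\le\sqrt{v(1)}\log v(1)$. If $R>n$, then $\tau(n)<1$ and $n=v(R)\ge v(n)\sqrt{R/n}$. Hence
$$V(R)-V(n)\le\sqrt{\tau(n)}\log(R/n)\le2\sqrt{\tau(n)}\log(1/\tau(n))\le2.$$
Finally, the substitution $t=r\tau(r)$ gives $\int_{v(1)}^n\psi(t)\,dt/t=V(R)+2\sqrt{\tau(R)}-2\sqrt{\tau(1)}$. □

The next identity drives both the upper and the lower bound.

**Lemma 2.4.** *For all $s,g\in\mathbb C$,*
$$\operatorname{Re}s\cdot\operatorname{Re}(sg^2)=(\operatorname{Re}(sg))^2-|s|^2(\operatorname{Im}g)^2 .$$
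*In particular, $\operatorname{Re}(g^2/s)\ge-(\operatorname{Im}g)^2/\operatorname{Re}s$ when $\operatorname{Re}s>0$.*

*Proof.* For $s=x+iy$ and $g=a+ib$, both sides equal $x^2a^2-x^2b^2-2xyab$. For the inequality, replace $s$ by $1/s$. □

Let $D_\beta=\{z\in\mathbb C:|z|^2\le\beta\operatorname{Re}z\}$, the closed disc with diameter $[0,\beta]$.

**Lemma 2.5.** *Let $v$ be a weight, $\theta>1$ and $\ell>0$. There is $C=C(v,\theta,\ell)$ with the following property. If $P$ is a polynomial of degree at most $n$, where $n\ge1$, and $\log|P|\le v(\beta)$ on $D_\beta$ for all $\beta\ge1$, then*
$$\log|P(-\ell)|\le\frac{4\theta}{\pi^2}\,\ell\,V(n)^2+C,\qquad \max_{|z|\le \ell}\log|P(z)|\le C\big(1+V(n)^2\big).$$

*Proof.* We first absorb the degree into the weight. Choose $R\ge1$ with $v(R)=\max\{n,v(1)\}$. The maximum principle for $P(z)/(z-R/2)^n$ outside $D_R$ shows that, on $D_r$ with $r\ge R$,
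$$\log|P|\le v(R)+n\log(2r/R)\le2v(R)\sqrt{r/R}.$$
Thus $\log|P|\le w(r)$ on $D_r$ for all $r\ge1$, where $w(r)=\min\{v(r),2v(R)\sqrt{r/R}\}$. This is a weight equal to $v$ on $[1,R]$. By Lemma 2.3,
$$\int_1^\infty\sqrt{w(r)}\,r^{-3/2}dr\le V(R)+4\sqrt{2v(R)/R}\le V(n)+C.$$

Put $\tau(r)=w(r)/r$ for $r\ge1$ and $\tau(r)=v(1)$ for $0<r<1$. Choose $\mu>1$ so that $\alpha=\arccos(1/\mu)$ satisfies $\alpha^{-2}<4\theta/\pi^2$. Let $\varphi(t)=\sqrt{\tau(t/\mu)}$ and
$$g(s)=1+\frac1\alpha\int_0^\infty\frac{\varphi(t)}{t+s}\,dt,\qquad s\in\mathbb C\setminus(-\infty,0].$$
Splitting the integral at $t=\mu$ gives
$$g(\ell)\le V(n)/\alpha+C.\tag{2.1}$$

We need three properties of $g$.

(i) If $\operatorname{Im}s>0$, then $-\pi\sqrt{v(1)}/\alpha\le\operatorname{Im}g(s)<0$ and $\operatorname{Im}(sg(s))>0$. This is immediate from the formula. The lower half-plane is symmetric.

(ii) We have $\operatorname{Re}g\ge1$. This is clear when $\operatorname{Re}s\ge0$. Suppose $\operatorname{Re}s=-t_0<0$. Since $\sqrt t\,\varphi(t)$ is nondecreasing and $\operatorname{Re}(t+s)^{-1}$ has the sign of $t-t_0$,
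$$\operatorname{Re}\int_0^\infty\frac{\varphi(t)\,dt}{t+s}\ge\sqrt{t_0}\,\varphi(t_0)\operatorname{Re}\int_0^\infty\frac{t^{-1/2}dt}{t+s}=\pi\sqrt{t_0}\,\varphi(t_0)\operatorname{Re}s^{-1/2}>0 .$$

(iii) If $\operatorname{Re}s<0$, then $(\operatorname{Im}g(s))^2\ge\tau(|s|)$. Indeed, $\varphi\ge\sqrt{\tau(|s|)}$ on $(0,\mu|s|]$, and
$$\int_0^{\mu|s|}\frac{|\operatorname{Im}s|}{|t+s|^2}\,dt=|\arg s|-|\arg(s+\mu|s|)|\ge\frac\pi2-\arcsin\frac1\mu=\alpha .$$

Let $z$ be nonreal with $\operatorname{Re}z>0$, and put $r=|z|^2/\operatorname{Re}z$. Then $r\ge|z|$ and $z\in D_{\max\{1,r\}}$, so $\log|P(z)|\le v(1)+r\tau(|z|)$. By (iii),
$$\log|P(z)|\le v(1)+\frac{|z|^2}{\operatorname{Re}z}\,(\operatorname{Im}g(-z))^2 .\tag{2.2}$$

Consider the open set $\Omega=\{s\in\mathbb C\setminus(-\infty,0]:\operatorname{Re}(sg(s))>0\}$ and the harmonic function $U(s)=\operatorname{Re}(sg(s)^2)$. By (i),
$$\operatorname{Re}(sg)=\operatorname{Re}s\operatorname{Re}g+|\operatorname{Im}s||\operatorname{Im}g|.\tag{2.3}$$
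Hence, by (i) and (ii), $\Omega$ contains $\{\operatorname{Re}s\ge0\}\setminus\{0\}$ and lies in a sector $|\arg s|\le\pi-c$ with $c>0$. On $\Omega$ we also have
$$U=\operatorname{Re}(sg)\operatorname{Re}g-\operatorname{Im}(sg)\operatorname{Im}g\ge0 .$$

At a boundary point $s\ne0$ of $\Omega$ we have $\operatorname{Re}s<0$ and $\operatorname{Re}(sg)=0$. Lemma 2.4 then turns (2.2) into
$$\log|P(-s)|\le v(1)+U(s).\tag{2.4}$$
For $\kappa>0$, the subharmonic function $\log|P(-s)|-v(1)-U(s)-\kappa\operatorname{Re}s^{1/2}$ therefore has nonpositive upper limit at every such point. The same holds at $0$, since $0\in D_1$ and $U\ge0$, and the function tends to $-\infty$ at infinity in $\Omega$. Applying the maximum principle and letting $\kappa\to0$, we obtain (2.4) throughout $\Omega$. Taking $s=\ell$ and using (2.1) proves the first assertion.

For the second, it suffices to consider $|z|=\ell$. If $|\arg z|\le\pi/4$, then $z\in D_{2\ell+1}$ and we are done. Otherwise $s=-z$ satisfies $|t+s|\ge(t+\ell)/3$ for $t\ge0$, so $|g(s)|\le3g(\ell)$. If $s\in\Omega$, we use (2.4). If $s\notin\Omega$, then $\operatorname{Re}z>0$ and (2.3) gives $|z||\operatorname{Im}g(s)|\le|g(s)|\operatorname{Re}z$, and we use (2.2). In both cases $\log|P(z)|\le v(1)+\ell|g(s)|^2$, and (2.1) finishes the proof. □

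## 3. Main results

Fix a weight $v$ with $V(\infty)=\infty$ and a number $\theta\in(0,1)$. Choose $\varepsilon\in(0,\frac18]$ with $\theta(1+\varepsilon)^5\le(1-\varepsilon)^3$, and let $n$ be a large integer. In the inner loop below, a value of $N$ enters with a coefficient $h_k$ that increases with its age $k$.

**Algorithm 3.1.** (Splitting with a memory kernel)

**Step 0.** Put
$$T=\Big\lfloor\frac{4\theta}{\pi^2}V(n)^2\Big\rfloor,\quad K=T^{12},\quad B=T^{41},\quad m=\Big\lfloor\frac n{KT}\Big\rfloor,\quad\lambda=\frac1K,\quad h=\frac\lambda m,\quad\nu=\frac n{\varepsilon^3}.$$
Define $G$ and the coefficients $h_k$ by
$$G(\zeta)=\frac2\pi\int_B^n\psi(t)\Big(\frac1{t+\nu(1-\zeta)}-\frac1{t+\nu}\Big)dt,\qquad \hat h(\zeta)=\sum_{k\ge0}h_k\zeta^k=\frac h{1-\zeta}\Big(\frac{G(\zeta)}{G(1)}\Big)^2 .$$
Set $x=x_0$.

**Step 1.** Set $a=x$ and compute $Na$.

**Step 2.** Repeat $K$ times: compute
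$$\begin{aligned}
y_k&=x-\sum_{i<k}h_{k-i}(Ny_i-Na)\qquad(0\le k<m),\\
\hat x&=x-h\sum_{k<m}(Ny_k-Na),\\
x^+&=J_{\lambda L}(\hat x-\lambda M\hat x-\lambda Na),
\end{aligned}$$
and replace $x$ by $x^+$.

**Step 3.** If Step 1 has been executed $T$ times, output $x_{\rm out}=x$. Otherwise go to Step 1.

The algorithm uses none of $\eta,\gamma,\beta$. It evaluates $N$ at most $2n$ times.

**Theorem 3.2.** *Let $v$ be a weight with $V(\infty)=\infty$, and let $0<\theta<1$. There is $n_0=n_0(v,\theta)$ such that, for $n\ge n_0$ and every problem (1.1), Algorithm 3.1 satisfies*
$$\|x_{\rm out}-x^*\|\le C\exp\Big(v(\beta)-\frac{4\theta}{\pi^2}\,\eta\,V(n)^2\Big)\|x_0-x^*\|,\tag{3.1}$$
*where $C$ depends only on $v,\theta,\gamma$. Every point at which $M$ or $N$ is evaluated lies within $Ce^{v(\beta)}\|x_0-x^*\|$ of $x^*$.*

*Moreover, there is a single predetermined method whose iterates $x_n$ satisfy (3.1) for all $n\ge1$.*

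*Proof.* Below, $C$ denotes constants depending only on $v,\theta,\gamma$.

*The kernel.* We have $T\to\infty$ and $T=O(\log^2n)$. Hence $nh/T\to1$, and $v(1)\le B\le\varepsilon n$ for large $n$. Since $\int_{v(1)}^B\psi(t)\,dt/t=O(\log T)=o(V(n))$, Lemma 2.3 gives
$$G(1)=\frac2\pi\int_B^n\frac{\psi(t)}t\,\frac\nu{t+\nu}\,dt\ge\frac{2-o(1)}{\pi(1+\varepsilon^3)}\,V(n).$$
Thus, for large $n$,
$$\frac{nh}{G(1)^2}\le\theta(1+\varepsilon)^3\le1 .\tag{3.2}$$

The Taylor coefficients of $G$ are nonnegative and $G(0)=0$. So $h_0=0$, and $h_k$ increases to $h$. Differentiating under the integral gives $G'(1)/G(1)\le(B+\nu)/B\le2\nu/B$. Therefore, for large $n$,
$$\Delta:=\sum_{k\ge0}(h-h_k)=\frac{2hG'(1)}{G(1)}\le\frac{8T}{\varepsilon^3B}\le\frac1{2T^{39}} .\tag{3.3}$$
These requirements determine $n_0$.

Put $u=v(\beta)$ and $\rho=e^{-(1-\varepsilon)u/n}$. We claim that
$$\operatorname{Re}\hat h(\zeta)\ge-\frac{1-\varepsilon}\beta\qquad(|\zeta|=\rho).\tag{3.4}$$
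We use $\psi(u)^2=u/\beta$ and $\int_{v(1)}^u\psi\le2u\psi(u)$. The second fact holds because $\sqrt t\,\psi(t)$ is nondecreasing.

Suppose first that $u\le\varepsilon n$. Then $n(1-\rho)\ge(1-\varepsilon)^2u$, so $s=\nu(1-\zeta)$ has $\operatorname{Re}s\ge u/(2\varepsilon^3)$. Split the integral for $\operatorname{Im}G$ at $t=u$. For $t\ge u$, use $\psi(t)\le\psi(u)$ and $\int_0^\infty|\operatorname{Im}(t+s)^{-1}|\,dt\le\pi/2$. For $t\le u$, use $|\operatorname{Im}(t+s)^{-1}|\le1/(2\operatorname{Re}s)\le\varepsilon^3/u$. This gives $|\operatorname{Im}G(\zeta)|\le(1+\varepsilon)\psi(u)$. By Lemma 2.4 and (3.2),
$$\operatorname{Re}\hat h(\zeta)\ge-\frac{\theta(1+\varepsilon)^3(\operatorname{Im}G(\zeta))^2}{n(1-\rho)}\ge-\frac{\theta(1+\varepsilon)^5}{(1-\varepsilon)^2\beta}\ge-\frac{1-\varepsilon}\beta .$$

Suppose next that $y:=u/n>\varepsilon$. Then $1-\rho\ge\varepsilon/2$ and $\int_B^n\psi\le(2u+n)\psi(u)\le2u\psi(u)/\varepsilon$. Hence
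$$|G(\zeta)|\le\frac{2\rho}{\pi\nu(1-\rho)}\int_B^n\psi\le\frac{8\varepsilon}\pi\,\rho\,y\,\psi(u).$$
Since $\rho^2y^3\le y^3e^{-3y/2}\le8e^{-3}$, inequality (3.2) yields
$$|\hat h(\zeta)|\le\frac{|G(\zeta)|^2}{n(1-\rho)}\le\frac{128\,\varepsilon}{\pi^2\beta}\,\rho^2y^3\le\frac{6\varepsilon}\beta\le\frac{1-\varepsilon}\beta .$$
This proves (3.4).

*One repetition of Step 2.* Put
$$f_k=Ny_k-Nx^*,\qquad d=Nx^*-Na,\qquad S=\sum_{k<m}f_k,\qquad\xi=x-x^*-hS .$$
Then $\|d\|\le\beta\|a-x^*\|$ and $\hat x=x^*+\xi-\lambda d$. Also
$$y_k-x^*=x-x^*-c_kd-\sum_{i<k}h_{k-i}f_i,\qquad c_k=h_0+\dots+h_k\in[0,\lambda].$$
Cocoercivity of $N$ gives
$$\frac1\beta\|f_k\|^2+\sum_{i<k}h_{k-i}\langle f_k,f_i\rangle\le\langle f_k,x-x^*\rangle+\lambda\|d\|\|f_k\| .\tag{3.5}$$

Let $q=e^{-\lambda\eta+\lambda^2\gamma^2/2}$. The map $\mathrm{Id}-\lambda M$ is $q$-Lipschitz, because $1-2\lambda\eta+\lambda^2\gamma^2\le q^2$. Since $x^*=J_{\lambda L}(x^*-\lambda Mx^*-\lambda Nx^*)$, we get
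$$\|x^+-x^*\|\le\|\xi-\lambda(M\hat x-Mx^*)\|\le q\|\xi\|+\lambda^2\gamma\|d\| .\tag{3.6}$$

We now estimate $\xi$ in two ways. The first estimate holds for every $\beta$. Let $b=\|x-x^*\|+\lambda\|d\|$ and $\Phi^2=\sum_{k<m}\rho^{2k}\|f_k\|^2$. Parseval's identity in the complexification of $H$, together with (3.4), gives
$$\sum_{i<k<m}\rho^{2k}h_{k-i}\langle f_k,f_i\rangle=\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\hat h(\rho e^{\mathrm it})\,\Big\|\sum_{k<m}\rho^ke^{\mathrm ikt}f_k\Big\|^2dt\ge-\frac{1-\varepsilon}\beta\,\Phi^2 .$$
Multiplying (3.5) by $\rho^{2k}$ and summing, we obtain $\varepsilon\Phi^2/\beta\le b\sqrt m\,\Phi$. Therefore
$$h\sum_{k<m}\|f_k\|\le h\sqrt m\,\rho^{-m}\Phi\le\lambda\beta\rho^{-m}b/\varepsilon .$$
Each of $\|\xi\|$, $\|\hat x-x^*\|$ and $\|y_k-x^*\|$ is at most $b+h\sum\|f_k\|$. Together with (3.6), this gives
$$\|y_k-x^*\|,\ \|\hat x-x^*\|,\ \|x^+-x^*\|\le C\beta^2\rho^{-m}\max\{\|x-x^*\|,\|a-x^*\|\}.\tag{3.7}$$

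The second estimate holds for $\beta\le T^{39}$. Writing $h_j=h-(h-h_j)$, we find
$$\sum_{i<k<m}h_{k-i}\langle f_k,f_i\rangle\ge\frac h2\|S\|^2-\Delta\sum_{k<m}\|f_k\|^2 .$$
By (3.3), $\Delta\le1/(2\beta)$. Summing (3.5) therefore gives
$$\frac h2\|S\|^2-\langle S,x-x^*\rangle\le\sum_{k<m}\Big(\lambda\|d\|\|f_k\|-\frac{\|f_k\|^2}{2\beta}\Big)\le\frac{m\beta\lambda^2\|d\|^2}2 .$$
Multiplying by $2h$ shows that $\|\xi\|^2\le\|x-x^*\|^2+\beta\lambda^3\|d\|^2$. Since $q^{-1}\le e^\gamma$ and $\lambda\le1\le\beta$, inequality (3.6) becomes
$$\|x^+-x^*\|\le q\big(\|x-x^*\|+C(\lambda\beta)^{3/2}\|a-x^*\|\big).\tag{3.8}$$

*The whole run.* Suppose first that $\beta\le T^{39}$ and $T\ge\gamma$. For $j\le K$ we have $q^{-j}\le e^\gamma$. By (3.8), the point obtained from $a$ after $j\le K$ repetitions lies within
$$q^j\big(1+C\lambda^{1/2}\beta^{3/2}\big)\|a-x^*\|$$
of $x^*$. The inequality $\log(1+t)\le6t^{1/6}$ and the choice $\lambda=T^{-12}$ give
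$$T\log\big(1+C\lambda^{1/2}\beta^{3/2}\big)\le C\beta^{1/4}.$$
Also $KT\lambda^2\gamma^2\le1$. So after a total of $j\le KT$ repetitions,
$$\|x-x^*\|\le\exp\big(1+C\beta^{1/4}-j\lambda\eta\big)\|x_0-x^*\| .$$
Take $j=KT$, and recall that $v(\beta)\ge v(1)\sqrt\beta$ and $\eta\le\gamma$. This proves (3.1). The bound on the evaluation points follows from (3.7), since $\rho^{-m}\le e^{(1-\varepsilon)v(\beta)}$.

In the remaining case, $\beta>T^{39}$ or $T<\gamma$, so $KT\le\beta^{1/3}+\gamma^{13}$. Apply (3.7) $KT$ times and use $mKT\le n$. The output and all evaluation points lie within
$$(C\beta^2)^{KT}e^{(1-\varepsilon)v(\beta)}\|x_0-x^*\|$$
of $x^*$. Moreover,
$$KT\log(C\beta^2)+\eta T\le(\beta^{1/3}+\gamma^{13})\big(\log(C\beta^2)+\gamma\big)\le\varepsilon v(\beta)+C .$$
Both assertions follow in this case too.

*A single method.* Choose $\theta'\in(\theta,1)$. Run Algorithm 3.1 with $\theta'$ for $n=2^j$, $j=j_0,j_0+1,\dots$, starting each run from $x_0$. Let $x_k$ be the output of the last run completed within $k$ evaluations of $N$, or $x_0$ if there is none. That run has $n\ge k/8$, so $V(n)\ge V(k)-\sqrt{v(1)}\log8$. Hence (3.1) holds for $x_k$ with the parameter $\theta$. □

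We turn to lower bounds. Identify $\mathbb R^2$ with $\mathbb C$ and fix $\eta>0$. The *test problems* are
$$L=0,\qquad Mx=\eta x,\qquad Nx=zx-1,\qquad x_0=0,\qquad z\in\bigcup_{\beta\ge1}D_\beta .\tag{3.9}$$
Here $N$ is $\frac1\beta$-cocoercive exactly when $z\in D_\beta$.

**Theorem 3.3.** *Let $v$ be a weight and $\eta>0$, and consider any predetermined method.*

(a) *Suppose that $|x_n-x^*|\le\delta_ne^{v(\beta)}|x_0-x^*|$ for all $\beta\ge1$ and all test problems with $z\in D_\beta$. Then for every $\theta>1$ there is $c=c(v,\theta,\eta)>0$ such that*
$$\delta_n\ge c\exp\Big(-\frac{4\theta}{\pi^2}\,\eta\,V(n)^2\Big).$$

(b) *If the method is $v$-stable, there is $C$ such that, for every $n$, some test problem with $\beta=1$ has*
$$|x_n-x^*|\ge e^{-C(1+V(n)^2)}|x_0-x^*| .$$

(c) *If the method is $v$-stable and $V(\infty)<\infty$, it fails to converge to $x^*$ on some test problem with $\beta=1$.*

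*Proof.* On (3.9), every vector formed by the method is a polynomial in $z$. The first evaluation of $N$ gives a constant. Each further evaluation raises the largest degree by at most one, and the other instructions do not raise it. So $x_n=Q_n(z)$ with $\deg Q_n\le n-1$. Since $x^*=1/(\eta+z)$,
$$|x_n-x^*|=|p_n(z)|\,|x_0-x^*|,\qquad p_n(z)=1-(\eta+z)Q_n(z).$$
Thus $\deg p_n\le n$ and $p_n(-\eta)=1$.

For (a), apply the first estimate of Lemma 2.5 to $p_n/\delta_n$ with $\ell=\eta$.

For (b) and (c), $v$-stability allows us to apply Lemma 2.5 to a fixed multiple of $p_n$. This gives
$$\log|p_n(z)|\le C(1+V(n)^2)\qquad(|z|\le\eta+2).\tag{3.10}$$
Apply Hadamard's three-circles theorem with centre $\frac12$ and radii $\frac12$, $\eta+\frac12$, $\eta+1$. For some $\sigma=\sigma(\eta)\in(0,1)$,
$$0=\log|p_n(-\eta)|\le\sigma\log\max_{D_1}|p_n|+(1-\sigma)C(1+V(n)^2).$$
This proves (b).

If $V(\infty)<\infty$, then (3.10) bounds the $p_n$ uniformly. If they tended to $0$ at every point of $D_1$, Vitali's theorem would give $p_n(-\eta)\to0$. This is false, which proves (c). □

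**Corollary 3.4.** *Let $v$ be a weight. A $v$-stable predetermined method that converges strongly on every problem (1.1) exists if and only if (1.3) holds. In that case the constant $4/\pi^2$ in (3.1) is optimal among predetermined methods.*

**Remark 3.5.** We record the scope of these results.

1. Theorem 3.3 remains true if the method knows $L$ and $M$, since these are fixed in (3.9). The obstruction comes from $\beta$ alone.
2. The lower bounds do not apply to line searches or other adaptive rules. They also use nonsymmetric $N$, so they are not lower bounds for the subclass where $N$ is a gradient.
3. The exponents in Step 0 were chosen to shorten the proof, and $n_0$ is very large. We do not optimize the dependence of $C$ on $\gamma$, and we make no claim about practical performance.

## 4. Illustrations and applications

We first show what diminishing step-sizes can achieve in the same terms.

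**Proposition 4.1.** *Let $v$ be a weight, and let $\{\lambda_n\}\subset(0,1)$ be nonincreasing and non-summable. If (1.2) with $x_1=x_0$ is $v$-stable, then $\int_1^\infty v(r)r^{-2}dr=\infty$. Moreover, on a one-dimensional problem its error is at least $cn^{-p}$ for some $c,p>0$.*

*Proof.* Take $H=\mathbb R$, $L=0$, $Mx=x/4$, $Nx=\beta x$ and $x_0=x_1=1$. Then $x^*=0$ and
$$x_{n+1}=\Big(1-\beta\lambda_n-\frac{\lambda_n+\lambda_{n-1}}4\Big)x_n+\frac{\lambda_{n-1}}4\,x_{n-1}.$$
If $|x_n|\ge|x_{n-1}|$ and $\beta\lambda_n\ge4$, then $|x_{n+1}|\ge\frac{11}4|x_n|\ge e|x_n|$. Since the steps are nonincreasing, $v$-stability implies
$$k(\beta):=\#\{n\ge1:\lambda_n\ge4/\beta\}\le v(\beta)+C .$$
The first assertion follows from $\sum_{n\ge1}\lambda_n=4\int_4^\infty k(\beta)\beta^{-2}d\beta$.

Taking $\beta=4/\lambda_n$ and using $v(\beta)\le v(1)\beta$ gives $\lambda_n=O(1/n)$. Now take $N=0$ instead. By induction, $x_{n+1}\ge(1-\lambda_{n-1}/2)x_n>0$, which gives the second assertion. □

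**Example 4.2.** For the step-size $\lambda_n=1/(n+1)$ used in [1], the preceding proof shows that the overshoot is at least $e^{\beta/4-2}$. Take $v(r)=r/4$, so that $V(n)=\frac12\log n$. For every $\theta<1$, Theorem 3.2 gives a predetermined method with
$$\|x_n-x^*\|\le C\,e^{\beta/4}\,n^{-\theta\eta(\log n)/\pi^2}\,\|x_0-x^*\| .$$
By Theorem 3.3, no such bound holds with $\theta>1$. By Proposition 4.1, iteration (1.2) with nonincreasing steps and this overshoot converges at best polynomially.

**Example 4.3.** For $b>0$, the function $v(r)=r(2b+\log r)^{-b}$ is a weight, and
$$V(n)=\int_0^{\log n}(2b+t)^{-b/2}dt .$$
The table gives the optimal exponent $\frac4{\pi^2}\eta V(n)^2$ in (3.1), up to a factor $1+o(1)$. The last column comes from Proposition 4.1.

| Range of $b$ | Optimal exponent | Iteration (1.2), nonincreasing steps |
|---|---|---|
| $0<b\le1$ | $\dfrac{16\eta}{\pi^2(2-b)^2}(\log n)^{2-b}$ | at best polynomial rate |
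| $1<b<2$ | $\dfrac{16\eta}{\pi^2(2-b)^2}(\log n)^{2-b}$ | not $v$-stable |
| $b=2$ | $\dfrac{4\eta}{\pi^2}(\log\log n)^2$ | not $v$-stable |
| $b>2$ | no convergent $v$-stable predetermined method | not $v$-stable |

**Conclusion.** A predetermined method can solve (1.1) without knowing the cocoercivity constant, but it must overshoot. For weights $v$, the attainable overshoots $e^{v(\beta)}$ are exactly those satisfying (1.3), and the best accompanying rate is $\exp\big(-(4/\pi^2+o(1))\eta V(n)^2\big)$. Algorithm 3.1 comes arbitrarily close to this constant, and it admits smaller overshoots than (1.2) with any nonincreasing, non-summable step-size.
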